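# Structural nested mean models with irregular visits: a minimax exponent that does not depend on the length of the history

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of structural nested mean models (SNMMs) rely on working models or smoothness conditions for the treatment, outcome and dropout processes. With pre-fixed visit times some such condition is unavoidable, because otherwise no estimator is uniformly consistent. We show that irregular visit times remove this obstacle. Suppose that the outcome is bounded and that $d$ covariates follow a diffusion with unknown constant volatility and an arbitrary bounded, history-dependent drift. The visit times have a bounded density, which may depend arbitrarily on the record and smoothly on unobserved health. Treatment initiation and pre-treatment dropout are decided at visits by arbitrary measurable functions of the entire record, subject to overlap. Under these conditions a sequential balancing estimator converges uniformly at rate $n^{-1/(d+2)+\varepsilon}$ for every $\varepsilon>0$. The number of visits may be unbounded and does not enter the exponent. The exponent is minimax optimal already with two visits and a constant treatment effect, in a model that permits dropout and a treated fraction as small as $(\log n)^{-5}$.

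## 1 Introduction

### 1.1 Working models for time-varying confounding

In a longitudinal observational study, the decision to treat may use everything recorded so far. Adjustment therefore involves functions of a history whose dimension grows with each visit. The usual response is to specify working models for these functions and to combine them so that some may be wrong (Molina et al., 2017; Rotnitzky et al., 2017).

Robins and Ritov (1997) explained why working models seem indispensable. If a confounder is continuous, and the selection probability and outcome regression are unknown and unrestricted, then no estimator is uniformly consistent. Smoothness restores consistency, but at a rate that deteriorates with dimension. For example, with Lipschitz nuisance functions of $D>4$ variables, a mean that is missing at random cannot be estimated faster than $n^{-4/(4+D)}$ (Robins et al., 2009). With $K$ visits and $d$ covariates, $D=Kd$.

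### 1.2 A motivating application

Yang (2018) studied how the time of starting antiretroviral therapy affects the CD4 count two years after HIV infection. CD4 count and viral load were measured at visits whose number and timing varied among patients. Therapy could begin only at a visit, and 45% of the cohort dropped out. The analysis used proportional hazards models for treatment and dropout and a linear model for the untreated outcome.

Two features of this study matter here. The record is long, but it consists of readings of only $d=2$ processes, and diffusion-type models for CD4 counts are well established (Taylor et al., 1994). Moreover, the readings are taken at times that are not fixed in advance. We ask whether these features can take the place of all three working models.

### 1.3 Structural nested mean models

SNMMs were introduced by Robins (1994). Lok (2008, 2017) gave foundations for structural nested models in continuous time, and Zhang et al. (2011) considered confounders seen only at discrete times. Yang (2018) developed estimating equations for irregular observations, whose consistency requires a correct treatment or outcome model. Ryalen et al. (2026) study identification from marked point process data.

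Existing nonparametric guarantees impose structure directly on the nuisance functions. Robins et al. (2009) use Hölder smoothness, and Zeng et al. (2024) use discrete covariates. Rytgaard et al. (2022) obtain efficient estimation in continuous time under bounded sectional variation. To our knowledge, no uniform rate is available for continuous covariates when the decision rules are arbitrary functions of the record and the outcome is an arbitrary function of the covariate path.

### 1.4 Minimax theory for irregularly spaced observations

Under the assumptions of Sections 2.1 and 3.1, we show that the minimax exponent for this problem is $1/(d+2)$. For two monitored covariates it is $1/4$, whether there are two visits or twenty. If the irregular visits are replaced by one pre-fixed visit, the minimax risk does not tend to zero.

The reason is as follows. The Robins–Ritov construction makes the treatment and the outcome respond to the same fine detail of a reading. A physician can respond to such detail because the physician sees the reading. The untreated outcome, however, is a function of the underlying path, and it cannot single out the instants at which that path will be sampled. To be associated with detail of size $h$, it must spread its dependence over about $h^{-2}$ stretches of the path. The association with any one reading is then of order $h$.

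Our main technical result shows that these attenuations multiply across readings, even when visits cluster. The regressions of the outcome on $k$ readings therefore form a class with essentially the same complexity exponent as the regressions on one reading. Balancing this class controls confounding without estimating any decision rule.

Several ingredients have precedents. Smoothing by averaging along a Brownian path is classical (Geman and Horowitz, 1980; Davie, 2007). Balancing a function class is due to, among others, Kallus (2020) and Hirshberg and Wager (2021), and Viviano and Bradic (2021) balance sequentially. Our lower bound adapts the independence argument for graph densities of Erdős, Lovász and Spencer (1979). The new results are the spectral bound for many randomly timed readings and the two risk bounds.

Section 2 gives the model and treats pre-fixed visits. Section 3 introduces irregular visits and constructs the estimator. Section 4 gives the risk bounds, and Section 5 discusses their limits. All proofs are in the supplementary material.

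## 2 SNMMs with pre-fixed visit times

### 2.1 Setup, models, and assumptions

We observe $n\ge2$ independent and identically distributed subjects. The disease begins at time $-1$, visits take place in $[0,1]$, and the outcome is measured afterwards. Throughout, $M\ge3$ is a known constant.

A subject's *untreated course* describes what would happen if the subject never started treatment and never left the study. It consists of a covariate path $L=(L_t)$ in $\mathbb R^d$, an outcome $Y^{(\infty)}$, and visit times $S_1<S_2<\cdots$. We set $S_k=\infty$ if there is no $k$th visit. The record at visit $k$ is
$$Z_k=(S_1,L_{S_1},\ldots,S_k,L_{S_k}).$$

At each visit the subject waits, starts treatment, or leaves the study. Let $R_k$ indicate that $S_k\le1$ and that the subject waited at all earlier visits. Let $A_k$ and $W_k$ indicate starting and waiting at visit $k$; both are zero if $R_k=0$. We observe $(Z_k,A_k,W_k)$ whenever $R_k=1$. We observe the outcome $Y$ unless the subject leaves. Thus dropout can occur only before treatment.

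**Assumption 1 (Consistency and SNMM).** Both $|Y|$ and $|Y^{(\infty)}|$ are at most one, and $Y=Y^{(\infty)}$ for subjects who neither start nor leave. For a known measurable vector function $\phi$ with $|\phi|\le1$, and some $|\psi^*|\le M$,
$$E\{Y-Y^{(\infty)}\mid Z_k,A_k=1\}=\phi(Z_k)^{\mathrm T}\psi^*,\qquad k\ge1.\tag{1}$$

After scaling, this covers the model $(\psi_1+\psi_2t)(\tau-t)$ of Yang (2018), where $t=S_k$ and $\tau$ is the outcome time. It also allows effect modification by any part of the record. Define
$$\theta=E\sum_kA_k\phi(Z_k)\{Y-Y^{(\infty)}\},\qquad \Gamma=E\sum_kA_k\phi(Z_k)\phi(Z_k)^{\mathrm T}.$$
Then (1) gives $\theta=\Gamma\psi^*$.

**Assumption 2 (No unmeasured confounding and ignorable dropout).** Given the untreated course and $R_k=1$, the probabilities of starting and waiting are $\pi_k(Z_k)$ and $q_k(Z_k)$, for unknown measurable functions $\pi_k$ and $q_k$.

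**Assumption 3 (Overlap).** For some unknown $k_0\ge1$, we have $\pi_k=0$ for $k<k_0$, $\pi_{k_0}\le Mq_{k_0}$, and $q_k\ge1/M$ for $k>k_0$.

The usual condition that $q_k\ge1/M$ for all $k$ is a special case.

**Assumption 4 (Covariate process).** We have $|L_{-1}|\le M$ and
$$\mathrm dL_t=\mu_t\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad -1\le t\le1.$$
Here $B$ is a Brownian motion in a filtration to which $L$ is adapted, and $\mu$ is progressively measurable with $|\mu_t|\le M$. The unknown matrix $\sigma$ has singular values in $[1/M,M]$.

The drift may depend on the whole past and on latent variables, so $L$ need not be Markov. The conditional law of $Y^{(\infty)}$ given $L$ is unrestricted apart from boundedness.

### 2.2 Failure of uniform consistency

These assumptions do not by themselves make $\psi^*$ estimable. The next statement is the Robins–Ritov phenomenon in our notation.

**Proposition 1.** Suppose that every subject has exactly one visit, at time $1/2$, and that $\phi\equiv1$. Over the laws satisfying Assumptions 1–4 with $\Gamma\ge1/4$, every estimator has worst-case risk $E|\widehat\psi-\psi^*|\ge1/8$, for every $n$.

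## 3 SNMMs with irregular visit times

### 3.1 The visit process

Let $\Delta_k=\{t\in[0,1]^k:t_1<\cdots<t_k\}$. For $t\in\Delta_k$, write $L_t=(L_{t_1},\ldots,L_{t_k})$. For $J\subseteq\{1,\ldots,k\}$, let $\partial_J$ be the weak derivative taken once in each $t_j$ with $j\in J$.

**Assumption 5 (Irregular visits).** For each $k$, given $(L,Y^{(\infty)})$, the times $(S_1,\ldots,S_k)$ have a sub-probability density on $\Delta_k$ of the form
$$\Lambda_k(t,L_t)\,G_k(t;L,Y^{(\infty)}).$$
The function $\Lambda_k$ is measurable, with $0\le\Lambda_k\le M^k$. On $[0,1]^k$, we have $G_k\ge M^{-k}$ and $|\partial_JG_k|\le M^k$ for every $J$, including $J=\emptyset$. Both factors are unknown.

**Example 1.** Each of the following satisfies Assumption 5 for sufficiently large $M$.

(a) *Scheduling from the record.* Given $(L,Y^{(\infty)})$ and the earlier visits, the next visit time has a bounded sub-probability density that depends only on the record. The dependence may be arbitrary. Here $G_k=1$.

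(b) *Protocol visits with jitter.* Finitely many visits fall independently and uniformly in disjoint windows of any fixed positive width.

(c) *Visits driven by health.* Given $(L,Y^{(\infty)},F)$, visits form a Poisson process with intensity $\lambda(t,L_t)F_t$. The function $\lambda$ is bounded and measurable. The latent process $F$ is uniformly Lipschitz, is bounded above and away from zero, and may depend on $L$ and $Y^{(\infty)}$. Here $\Lambda_k=\prod_j\lambda(t_j,L_{t_j})$, and
$$G_k=E\Big[\prod_jF_{t_j}\exp\Big\{-\int_0^{t_k}\lambda(u,L_u)F_u\,\mathrm du\Big\}\,\Big|\,L,Y^{(\infty)}\Big].$$

In (c) the visit times are confounded with the outcome. Thus Assumption 5 does not make them instruments.

Let $\mathcal P(M,\kappa)$ be the set of laws satisfying Assumptions 1–5 for which the smallest eigenvalue of $\Gamma$ is at least $\kappa$.

### 3.2 The spectrum of random sampling

Let $P_0$ be the law on $[0,1]$ of a standard Brownian motion $X$ started from zero at time $-1$. On $\Delta_k\times\mathbb R^{dk}$ define
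$$\nu_k(\mathrm dt,\mathrm dx)=\mathrm dt\,P_0(X_t\in\mathrm dx),$$
which has mass $1/k!$. Put $t_0=-1$ and $x_0=0$. For $\eta>0$, let
$$\omega(t,x)=\exp\Big\{-\eta\sum_{j=1}^k\frac{|x_j-x_{j-1}|^2}{t_j-t_{j-1}}\Big\}.$$
This weight discounts Gaussian tails. Define $T_k:L^2(P_0)\to L^2(\nu_k)$ by
$$T_kU(t,x)=\omega(t,x)\,E_0(U\mid X_t=x).$$
Write $\|T\|_p$ for the Schatten norm of an operator, that is, the $\ell^p$ norm of its singular values.

**Theorem 1 (Spectral bound).** For every $p>d+2$ and $\eta>0$, there is $C=C(d,p,\eta)$ such that $\|T_k\|_p\le C^k$ for all $k\ge1$.

The threshold $d+2$ does not involve $k$, although the record has $k(d+1)$ coordinates. At pre-fixed times, conditional expectation given the readings is a projection of infinite rank, and its singular values do not decay at all.

To accommodate the factor $G_k$, we enlarge $T_k$. For $m\in\{0,1,\ldots\}^k$, let $|m|=\sum_jm_j$, and let $\mathcal I_m$ be the partition of $[0,1]^k$ into dyadic boxes with sides $2^{-m_j}$. For a square-summable family $(u_{m,I})$ in $L^2(P_0)$, put
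$$\widetilde T_ku=\sum_m2^{-|m|/4}\sum_{I\in\mathcal I_m}1_I(t)\,T_ku_{m,I}.$$
A matrix acts on a record by multiplying each reading and leaving the times unchanged.

**Proposition 2.** We have $\|\widetilde T_k\|_p\le C^k$. Under Assumptions 4 and 5, with $|Y^{(\infty)}|\le1$,
$$E\{Y^{(\infty)}\mid Z_k\}=(a/b)(\sigma^{-1}Z_k)\quad\text{on }\{S_k\le1\}.$$
Here $\omega a$ and $\omega b$ lie in the image under $\widetilde T_k$ of the ball of radius $C_0^k$, and $C_0$ depends only on $(d,M)$.

### 3.3 A sequential balancing estimator

Fix $p>d+2$ and $0<\gamma<1/(3p)$, and take $\eta=\gamma/8$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\widetilde T_k$, with left singular functions $e_j$. These are known objects. Define
$$\mathcal E_k=\Big\{\sum_{j\le n}c_j\lambda_je_j:\ |c|\le C_0^k\Big\}.$$
Let $\chi_k(a,b)$ be $a/\max(b,M^{-k}n^{-\gamma})$ truncated to $[-1,1]$. The class to be balanced is
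$$\mathcal F_k=\big\{1(\omega\ge n^{-\gamma})\,\chi_k(\tilde a/\omega,\tilde b/\omega):\ \tilde a,\tilde b\in\mathcal E_k\big\}.$$

Because $\sigma$ is unknown, let $\mathcal N_k$ be an $n^{-4k-4}$-net of smallest size in the set of matrices allowed by Assumption 4. For $s\in\mathcal N_k$, define the empirical Rademacher complexity
$$\mathcal R_k(s)=E_\epsilon\sup_{f\in\mathcal F_k}\Big|\frac1n\sum_i\epsilon_iR_{ik}f(s^{-1}Z_{ik})\Big|,$$
where the $\epsilon_i$ are independent random signs.

We treat each component of $\phi$ separately, so take $\phi$ to be scalar. Set $V_{i0}=0$ and $K_k=(2M)^k$. Given the weights from stage $k-1$, candidate weights $V_{ik}$ define
$$u_{ik}=R_{ik}\{V_{i,k-1}+A_{ik}\phi(Z_{ik})-W_{ik}V_{ik}\},\qquad
\mathcal B_k(s)=\sup_{f\in\mathcal F_k}\Big|\frac1n\sum_iu_{ik}f(s^{-1}Z_{ik})\Big|.$$
If $V_{i,k-1}+A_{ik}\phi(Z_{ik})=0$ for every subject with $R_{ik}=1$, set all $V_{ik}=0$. Otherwise choose $V_{ik}\in[-K_k,K_k]$, measurably in the data through stage $k$, to minimize
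$$\max_{s\in\mathcal N_k}\{\mathcal B_k(s)-4K_k\mathcal R_k(s)\}.\tag{2}$$
The recursion stops when no subject has another visit. Put
$$\widehat\theta=\frac1n\sum_iY_i\sum_ku_{ik}.$$

The inner sum telescopes. It equals $\phi(Z_{ik})$ for a subject who starts at visit $k$, and minus the final weight for one who remains untreated. It is zero for a subject who leaves, so no missing outcome is used.

Finally, let $\widehat\Gamma$ be the sample version of $\Gamma$, and let $\widehat\psi$ minimize $|\widehat\theta-\widehat\Gamma\psi|$ over $|\psi|\le M$.

## 4 Robustness and the minimax rate

**Theorem 2 (Upper bound).** For every $\varepsilon>0$, one can choose $p$ and $\gamma$ so that the following hold. The constant $C$ depends only on $d$, $M$, $\varepsilon$ and the dimension of $\phi$.

(i) Under Assumptions 1–5, even if equation (1) fails,
$$E|\widehat\theta-\theta|\le Cn^{-1/(d+2)+\varepsilon}.$$

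(ii) For every $\kappa>0$,
$$\sup_{\mathcal P(M,\kappa)}E|\widehat\psi-\psi^*|\le C\kappa^{-1}n^{-1/(d+2)+\varepsilon}.$$

(iii) In the setting of (i), suppose that $q_k\ge1/M$ for all $k$. Run the recursion with $V_{i0}=1$ and $\phi=0$. Then $n^{-1}\sum_iY_i(1-\sum_ku_{ik})$ estimates $E\{Y^{(\infty)}\}$ with the error bound in (i).

No model for treatment, outcome or dropout is fitted. The functions $\pi_k$ and $q_k$ need not be learnable at any rate.

**Theorem 3 (Lower bound).** Let $\phi\equiv1$ and $\kappa_n=(\log n)^{-5}$. For every $\varepsilon>0$, there is $c>0$ such that, for all large $n$,
$$\inf_{\widetilde\psi}\ \sup_{\mathcal P(M,\kappa_n)}E|\widetilde\psi-\psi^*|\ge cn^{-1/(d+2)-\varepsilon}.$$
This holds even in the submodel where $L$ is a standard Brownian motion and there are exactly two visits, independent of health and with a known law.

Together, the theorems show that the minimax risk for a constant effect over $\mathcal P(M,\kappa_n)$ is
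$$n^{-1/(d+2)+o(1)}.$$
Allowing arbitrarily many visits, informative timing, and unknown covariate dynamics does not change the exponent of the two-visit problem.

## 5 Discussion

### 5.1 What replaces the working models

The structure in Theorem 2 concerns how covariates move and when they are measured. Proposition 1 shows that the covariate assumption is insufficient without the timing assumption. Example 1(b) gives a design implication: an investigator can secure Assumption 5 by randomizing visit dates within protocol windows.

### 5.2 Scope

Finitely many baseline strata can be handled by stratification. A continuous baseline confounder is a reading at a pre-fixed time, so it requires a further condition. We have not treated dropout after initiation, unbounded outcomes, or state-dependent volatility.

The lower bound uses records at which dropout is certain, and a treated fraction of order $(\log n)^{-4}$. We have not proved that the exponent is optimal when dropout is excluded or $\kappa$ is fixed.

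### 5.3 Computation

The estimator establishes what is statistically possible. Problem (2) is convex in the weights, but evaluating its objective requires a nonconvex maximization. The constants may also be large. We make no claim about computational efficiency or performance in moderate samples.

## Supplementary material: proofs

Constants $c$ and $C$ may change between occurrences. They never depend on $n$, $k$ or the particular law.

### S1 Proof of Proposition 1

Let $L$ have law $P_0$, and let nobody leave. All outcomes take values $\pm1$. Under the first hypothesis, $\pi_1=1/2$, the outcome is an independent fair sign, and $\psi^*=0$.

For the second hypothesis, partition $\mathbb R^d$ into cubes of side $h$ and give the cubes independent fair signs. Let $\xi$ be the sign of the cube containing $L_{1/2}$. Set $\pi_1=(2+\xi)/4$, $E\{Y^{(\infty)}\mid L\}=(2\xi+1)/8$, and $\psi^*=-1/4$. Every realization satisfies the assumptions, with $\Gamma\ge1/4$.

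Averaged over $\xi$, treatment has probability $1/2$. The mean of $\xi$ is $1/2$ among the treated and $-1/2$ among the untreated. Hence $Y$ has mean zero in both groups.

The two hypotheses therefore give the same conditional law to the data whenever the $n$ readings occupy distinct cubes. This event has probability tending to one as $h\to0$. The values of $\psi^*$ differ by $1/4$, so the worst-case risk is at least $1/8$. ∎

### S2 Proof of Theorem 1

The adjoint of $T_k$ is
$$T_k^*f=\int_{\Delta_k}(\omega f)(t,X_t)\,\mathrm dt.$$
We split it into pieces and bound the operator and Hilbert–Schmidt norms of each.

*Separating the visits.* For $2\le j\le k$, let $g_j$ be the length of the smallest dyadic interval containing $t_{j-1}$ and $t_j$. Put
$$g_1=g_{k+1}=1,\qquad \bar g=\prod_jg_j,\qquad \ell_j=g_jg_{j+1}/2.$$
Let $I_j$ be the dyadic interval of length $\ell_j$ containing $t_j$.

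The intervals $I_{j-1}$ and $I_j$ lie in opposite halves of the interval defining $g_j$. Hence the $I_j$ have disjoint interiors, and moving each $t_j$ within $I_j$ leaves $g$ unchanged. Up to a null set, the times with a given $g$ thus form a disjoint union of boxes $I_1\times\cdots\times I_k$. This union has volume at most $\bar g$, because $t_j-t_{j-1}\le g_j$ for $j\ge2$. It contains at most $\bar g/\prod_j\ell_j$ boxes.

*Resolving the path.* Fix a box. Given the path outside the interiors of the $I_j$, its restrictions to the $I_j$ are independent Brownian bridges.

Let $E_{j,l}$ be conditional expectation given the path outside the interior of $I_j$ and on the grid dividing $I_j$ into $2^l$ equal parts. Put $E_{j,-1}=0$. For $l\in\{0,1,\ldots\}^k$, the operators
$$D_l=\prod_j(E_{j,l_j}-E_{j,l_j-1})$$
are orthogonal projections whose sum is the identity.

For $i\in\{0,1,\ldots\}^k$, put $\delta_j=\ell_j2^{-l_j-i_j-1}$. The layer $(l,i)$ of the box consists of those $t$ for which, for every $j$, the distance from $t_j$ to the level-$l_j$ grid lies in $(\delta_j/2,\delta_j]$. For fixed $l$, these layers partition the box up to a null set. Therefore $T_k^*=\sum_{g,l,i}H_{g,l,i}$, where
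$$H_{g,l,i}f=\sum_{\text{boxes with this }g}D_l\int_{\text{layer }(l,i)}(\omega f)(t,X_t)\,\mathrm dt.$$

*Operator norm.* Consider one box, and condition on the outside path. The map applied to $\omega f$ is a tensor product of $k$ one-interval maps. The $j$th acts on $L^2$ of the mean occupation measure of the $j$th bridge.

If $l_j=0$, the layer in $I_j$ has length $\delta_j$. By Cauchy–Schwarz, the squared norm of the $j$th map is at most $\delta_j$.

If $l_j\ge1$, the squared norm of its value is at most the expected conditional variance of the integral given the level-$(l_j-1)$ grid. The sub-bridges of that grid are independent, and each meets the layer in length $2\delta_j$. Applying Cauchy–Schwarz within each sub-bridge bounds the squared operator norm by $2\delta_j$.

Multiply these bounds, average over the outside path, and apply Cauchy–Schwarz across boxes. This gives
$$\|H_{g,l,i}\|_\infty^2\le\frac{\bar g}{\prod_j\ell_j}\prod_j2\delta_j=\bar g\,2^{-|l|-|i|}.\tag{S1}$$

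*Hilbert–Schmidt norm.* Squared Hilbert–Schmidt norms add across boxes. On each box, replacing $D_l$ by the larger projection $\prod_jE_{j,l_j}$ can only increase the norm.

Let $\rho_t(x)$ be the density of $X_t$. Let $\tilde\rho_t(x)$ be its conditional density given the outside path and the level-$l$ grids. The resulting operator has kernel $\omega\tilde\rho_t/\rho_t$ with respect to $\nu_k$. On the layer, the $j$th bridge variance is at least $\delta_j/4$. Hence $\tilde\rho_t\le C^k\prod_j\delta_j^{-d/2}$. Since $E_0\tilde\rho_t=\rho_t$,
$$\|H_{g,l,i}\|_2^2\le\iint\omega^2\frac{E_0\tilde\rho_t^2}{\rho_t}\,\mathrm dx\,\mathrm dt
\le C^k\prod_j\delta_j^{-d/2}\iint\omega^2\,\mathrm dx\,\mathrm dt,$$
where $t$ ranges over the layers. This range has volume at most $\bar g$, and $\int\omega^2\mathrm dx\le C^k\bar g^{d/2}$. Also $\prod_j\ell_j=2^{-k}\bar g^2$. Thus
$$\|H_{g,l,i}\|_2^2\le C^k\bar g^{1-d/2}2^{(|l|+|i|)d/2}.\tag{S2}$$

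*Summation.* By (S1), (S2) and $\|H\|_p^p\le\|H\|_\infty^{p-2}\|H\|_2^2$,
$$\|H_{g,l,i}\|_p^p\le C^k\bar g^{(p-d)/2}2^{-(|l|+|i|)(p-d-2)/2}.$$
For $p>d+2$, the sum of the $p$th roots is bounded by $C^k$ times a product of at most $3k$ convergent geometric series. The triangle inequality completes the proof. ∎

### S3 Proof of Proposition 2

For fixed $m$, let $H_mu=\sum_{I\in\mathcal I_m}1_IT_ku_{m,I}$. Then
$$H_mH_m^*=\sum_I1_IT_kT_k^*1_I.$$
Taking the block diagonal part of an operator does not increase its Schatten norm. Hence $\|H_m\|_p\le\|T_k\|_p$. Summing with weights $2^{-|m|/4}$ gives $\|\widetilde T_k\|_p\le C^k$.

Put $X=\sigma^{-1}L$ on $[0,1]$. Its bounded initial value can be absorbed into a bounded drift on $[-1,0]$. By Girsanov's theorem and Jensen's inequality, the law of $X$ has a density $\mathcal D$ with respect to $P_0$, and
$$E_0(\mathcal D^r+\mathcal D^{-r})\le C(r,d,M),\qquad r\ge1.\tag{S3}$$

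Define
$$U^a(t)=\mathcal D\,E\{Y^{(\infty)}G_k(t)\mid X\},\qquad U^b(t)=\mathcal D\,E\{G_k(t)\mid X\}.$$
Let $a$, $b$ and $\bar{\mathcal D}$ be the $P_0$-conditional means of $U^a(t)$, $U^b(t)$ and $\mathcal D$ given $X_t=x$. By Assumption 5, the record $\sigma^{-1}Z_k$ has sub-probability density $\Lambda_k(t,\sigma x)b(t,x)$ with respect to $\nu_k$. Weighting by $Y^{(\infty)}$ replaces $b$ by $a$. This proves the ratio formula. Moreover,
$$|a|\le b,\qquad M^{-k}\bar{\mathcal D}\le b\le M^k\bar{\mathcal D}.\tag{S4}$$

Let $U$ be either $U^a$ or $U^b$. Then $|\partial_JU|\le M^k\mathcal D$ for every $J$. Expand $U$ in differences of successive dyadic averages in each time coordinate:
$$U(t)=\sum_m\sum_{I\in\mathcal I_m}1_I(t)U_{m,I}.$$
The derivative bound with $J=\{j:m_j\ge1\}$ gives $\|U_{m,I}\|_{L^2(P_0)}\le C^k2^{-|m|}$.

The family $u_{m,I}=2^{|m|/4}U_{m,I}$ therefore has squared norm at most $C^k\sum_m2^{-|m|/2}\le C_0^{2k}$. Its image under $\widetilde T_k$ is $\omega a$ or $\omega b$, respectively. ∎

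### S4 Two lemmas on the balancing class

Fix $s\in\mathcal N_k$ with $\|s-\sigma\|\le n^{-4k-4}$. Put $O=\sigma^{-1}s$ and $\zeta=n^{-2k-2}$, so that $\|O-I\|\le M\zeta^2$. Under $\nu_k$ the normalized increments are standard normal. It follows that the images of $\nu_k$ under $O$ and $O^{-1}$ differ from $\nu_k$ by at most $Ck\zeta^2$ in total variation.

**Lemma S1.** We have
$$\int\min\{|a(Oz)-a(z)|,1\}\,\mathrm d\nu_k(z)\le C^k/n,$$
and likewise for $b$.

*Proof.* Let $\mathcal G$ be generated by $X$ at the multiples of $\zeta$ in $[0,1]$. The bridges on the grid intervals $I$ are independent given $\mathcal G$. The Efron–Stein and Cauchy–Schwarz inequalities give
$$E_0\operatorname{var}\Big\{\int_{\Delta_k} f(t,X_t)\,\mathrm dt\,\Big|\,\mathcal G\Big\}
\le\sum_IE_0\Big\{\int_{\text{some }t_j\in I}f(t,X_t)\,\mathrm dt\Big\}^2
\le k^2\zeta\|f\|_{L^2(\nu_k)}^2.$$
By duality, replacing a fixed $U$ by $E_0(U\mid\mathcal G)$ changes its regression on the record by at most $k\zeta^{1/2}\|U\|_{L^2(P_0)}$ in $L^2(\nu_k)$.

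Define $a'$ as $a$ was defined, but from $U'(t)=E_0\{U^a(\lfloor nt\rfloor/n)\mid\mathcal G\}$. Rounding $t$ costs at most $C^k/n$. Applying the preceding bound on each of the $n^k$ rounding cells costs at most $C^kn^k\zeta^{1/2}=C^k/n$. Hence $\|a-a'\|_{L^2(\nu_k)}\le C^k/n$. In view of the total variation bound above, it suffices to prove the lemma for $a'$.

Outside a set of times of volume $Ck^2\zeta$, the $t_j$ lie in distinct grid intervals and at distance at least $\zeta^2$ from the grid. There $\operatorname{var}(X_t\mid\mathcal G)\ge(\zeta^2/2)I$. The laws of the grid values given $X_t=x$ and given $X_t=x'$ are Gaussian with a common covariance. Their squared Mahalanobis distance is
$$(x-x')^{\mathrm T}\{\operatorname{var}(X_t\mid\mathcal G)^{-1}-\operatorname{var}(X_t)^{-1}\}(x-x')\le2|x-x'|^2/\zeta^2.$$
For $x'=Ox$ and $M\zeta|x|\le1$, their chi-squared divergence is thus at most $C\zeta^2|x|^2$. By Cauchy–Schwarz, for every $x$,
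$$\min\{|a'(t,Ox)-a'(t,x)|,1\}\le C\zeta|x|\big[1+E_0\{U'(t)^2\mid X_t=x\}^{1/2}\big].$$
The right side has integral at most $C^k\zeta$. The proof for $b$ is identical. ∎

Write $m_k(Z_k)=E\{Y^{(\infty)}\mid Z_k\}$.

**Lemma S2.** There is a nonrandom $f_k\in\mathcal F_k$ such that
$$E\{R_k|m_k(Z_k)-f_k(s^{-1}Z_k)|\}+E\mathcal R_k(s)\le C^kn^{-1/p+3\gamma}.$$

*Proof.* Let $P'$ be the sub-probability law of $s^{-1}Z_k$ on $\{R_k=1\}$. By (S4), the corresponding law of $\sigma^{-1}Z_k$ is at most $M^{2k}\bar{\mathcal D}\nu_k$. By (S3), Jensen's inequality and Markov's inequality,
$$\int\bar{\mathcal D}\,1(\bar{\mathcal D}\notin[n^{-\gamma},n^\gamma])\,\mathrm d\nu_k\le C/n.$$
Thus $P'$ is at most $M^{2k}n^\gamma\nu_k$ plus a measure of mass $C^k/n$. A chi-squared tail bound and $\eta=\gamma/8$ also give $\nu_k(\omega<n^{-\gamma})\le C^kn^{-2}$. Consequently, outside a set of $P'$-mass at most $C^k/n$,
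$$\frac{\mathrm dP'}{\mathrm d\nu_k}(z)\le2M^{2k}n^\gamma,\qquad\bar{\mathcal D}(Oz)\ge n^{-\gamma},\qquad\omega(z)\ge n^{-\gamma}.\tag{S5}$$
The exceptional set contributes at most $C^k/n$ to either term in the lemma.

By Proposition 2,
$$\lambda_{n+1}\le C^kn^{-1/p},\qquad\sum_{j\le n}\lambda_j^2\le C^kn^{1-2/p}.$$
Hence some $\tilde a,\tilde b\in\mathcal E_k$ lie within $C^kn^{-1/p}$ of $\omega a,\omega b$ in $L^2(\nu_k)$. Let $f_k$ be the member of $\mathcal F_k$ built from them.

On (S5), inequality (S4) gives $m_k(sz)=\chi_k\{a(Oz),b(Oz)\}$. The function $\chi_k$ is bounded by one and is $2M^kn^\gamma$-Lipschitz. Replace $a(Oz),b(Oz)$ first by $a(z),b(z)$, using Lemma S1, and then by $\tilde a/\omega,\tilde b/\omega$. The Lipschitz constant, the division by $\omega$, and the density in (S5) each cost a factor of at most $C^kn^\gamma$. This bounds the first term.

For the second term we use Maurer's (2016) contraction inequality. If $h_i:\mathbb R^2\to\mathbb R$ are $K$-Lipschitz, then
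$$E\sup\sum_i\epsilon_ih_i(a_i,b_i)\le\sqrt2K\,E\sup\sum_i(\epsilon_ia_i+\epsilon_i'b_i),$$
where both suprema range over the same separable set and all signs are independent. Here $K\le2M^kn^{2\gamma}$. The class $\mathcal F_k$ is symmetric, so the absolute value in $\mathcal R_k$ may be dropped.

By Cauchy–Schwarz, the expected Rademacher complexity of $\mathcal E_k$ on the points satisfying (S5) is at most
$$C_0^k\Big(\frac1n\sum_{j\le n}\lambda_j^2\int_{\text{(S5)}}e_j^2\,\mathrm dP'\Big)^{1/2}\le C^kn^{-1/p+\gamma/2}.$$
This bounds the second term. ∎

### S5 Proof of Theorem 2

Take $\phi$ scalar. Telescoping and consistency give
$$\widehat\theta=\frac1n\sum_{i,k}A_{ik}\phi(Z_{ik})\{Y_i-Y_i^{(\infty)}\}+\sum_k\Xi_k,\qquad
\Xi_k=\frac1n\sum_iu_{ik}Y_i^{(\infty)}.$$
The first term is an average of bounded independent variables with mean $\theta$. It remains to bound $\sum_kE|\Xi_k|$. Note that $|u_{ik}|\le2K_k$.

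*Small imbalance is attainable.* Condition on all data before the stage-$k$ decisions, including the records $Z_{ik}$. Consider the weights
$$V_{ik}^*=\frac{V_{i,k-1}+\pi_k(Z_{ik})\phi(Z_{ik})}{q_k(Z_{ik})},$$
with $0/0=0$. For $k\le k_0$ the incoming weights are zero, so $|V_{ik}^*|\le M$. For $k>k_0$, we have $|V_{ik}^*|\le M(K_{k-1}+1)\le K_k$. These weights are therefore admissible in (2).

By Assumption 2, the corresponding $u_{ik}^*$ are conditionally independent with mean zero. Let $\mathcal B_k^*$ be their imbalance. Symmetrization and the contraction principle for bounded multipliers show that the conditional mean of $\mathcal B_k^*(s')$ is at most $4K_k\mathcal R_k(s')$, for every $s'\in\mathcal N_k$.

Changing one decision changes $\mathcal B_k^*(s')$ by at most $4K_k/n$. Also $\log|\mathcal N_k|\le Ck\log n$. The bounded differences inequality and a union bound give
$$E\max_{s'\in\mathcal N_k}\{\mathcal B_k^*(s')-4K_k\mathcal R_k(s')\}_+\le C^k(\log n/n)^{1/2}.$$
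The chosen weights either have zero imbalance or minimize (2). For the net point $s$ of Section S4, Lemma S2 therefore yields
$$E\mathcal B_k(s)\le C^kn^{-1/p+3\gamma}.\tag{S6}$$

*Error at one stage.* Now condition on the data through the stage-$k$ decisions. The $u_{ik}$ are fixed, and the $Y_i^{(\infty)}$ are independent. By Assumption 2, $Y_i^{(\infty)}$ has conditional mean $m_k(Z_{ik})$ when $R_{ik}=1$. Hence
$$E|\Xi_k|\le2K_kn^{-1/2}+2K_kE\{R_k|m_k(Z_k)-f_k(s^{-1}Z_k)|\}+E\mathcal B_k(s).$$
By Lemma S2 and (S6), this is at most $C^kn^{-1/p+3\gamma}$.

*Summing the stages.* Assumption 5 gives $P(R_k=1)\le M^{2k}/k!$, so also $E|\Xi_k|\le C^k/k!$. Using $\min(x,y)\le x^{1-\gamma}y^\gamma$,
$$\sum_kE|\Xi_k|\le n^{-(1-\gamma)(1/p-3\gamma)}\sum_kC^k(k!)^{-\gamma}.$$
The series converges. Taking $p$ close to $d+2$ and $\gamma$ small proves (i).

For (ii), the definition of $\widehat\psi$ and $\theta=\Gamma\psi^*$ give
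$$\kappa|\widehat\psi-\psi^*|\le2|\widehat\theta-\theta|+4M\|\widehat\Gamma-\Gamma\|.$$
Since $E\|\widehat\Gamma-\Gamma\|\le Cn^{-1/2}$, the claim follows.

For (iii), the weights $V_{ik}^*=V_{i,k-1}/q_k(Z_{ik})$ are admissible at every stage. The coefficient $1-\sum_ku_{ik}$ vanishes for subjects who start or leave. The estimator therefore equals $n^{-1}\sum_iY_i^{(\infty)}-\sum_k\Xi_k$, and the same bounds apply. ∎

### S6 Proof of Theorem 3

We arrange that each informative subject is an edge joining a cell for the first reading to a cell for the second. With slightly more cells than subjects, the resulting graph is a forest of small trees. We first build two models, with different effects, that agree on every small tree.

*Systems and tree densities.* A *system* $\mathcal S$ consists of:

- finite sets of left and right types, with nonnegative masses;
- functions $f_1$ on the left types and $f_2$ on the right types;
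- kernels $w_0,w_1$ on left–right pairs, with $0\le w_1\le2w_0$.

Put $y(\xi,\xi')=f_1(\xi)+f_2(\xi')$. For $\beta\in\mathbb R$, define
$$(k_1,k_2,k_3,k_4)=(w_0,\ w_1,\ w_0y,\ w_1(y+\beta)).$$

Let $\mathcal T$ be a bipartite tree with designated left and right sides, and with edges coloured $1,\ldots,4$. Assign a type of the appropriate side to each vertex. Multiply the masses of the assigned types and the kernels indicated by the edge colours. The sum of these products over all assignments is the *tree density* $\Phi_{\mathcal T}(\mathcal S,\beta)$.

**Lemma S3.** For every integer $r\ge1$, there are $\beta>0$ and systems $\mathcal S^0,\mathcal S^1$ such that
$$\Phi_{\mathcal T}(\mathcal S^0,0)=\Phi_{\mathcal T}(\mathcal S^1,\beta)$$
for all coloured trees with between one and $r$ edges. In both systems, the masses on each side sum to one, $w_0+w_1\le1$, and $w_1$ has positive mean.

*Proof.* Let $\Phi$ be the vector of tree densities, indexed by isomorphism classes that preserve sides and colours. We claim that the vectors $\Phi(\mathcal S,0)$ span the whole space.

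Suppose that $\sum_{\mathcal T}c_{\mathcal T}\Phi_{\mathcal T}(\mathcal S,0)=0$ for every $\mathcal S$. Fix $\mathcal T$. Use its vertices as types, with unit masses, and let the kernels vanish off its edges. Because a tree has no cycles, the sums $f_1(\xi)+f_2(\xi')$ can take arbitrary values on its edges. The assumed relation thus holds on an open set of the edge variables $(w_0(e),w_1(e),y(e))$. It is therefore a polynomial identity.

Consider the monomial $\prod_ek_{\mathrm{colour}(e)}(e)$. It can arise only from a map of a tree into $\mathcal T$ that uses each edge exactly once and preserves colours. Such a map is onto the vertices, and the two trees have equally many vertices. It is thus an isomorphism. The coefficient of the monomial is a positive multiple of $c_{\mathcal T}$, so $c_{\mathcal T}=0$. This proves the claim.

Choose systems $\mathcal S_j$ such that the vectors $\Phi(\mathcal S_j,0)$ form a basis. By continuity, for small $\beta>0$ there are $\alpha_j\in[1/2,2]$ with
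$$\sum_j\Phi(\mathcal S_j,0)=\sum_j\alpha_j\Phi(\mathcal S_j,\beta).$$
A tree has one more vertex than edges. Hence multiplying all masses by $\alpha_j$ and dividing $w_0,w_1$ by $\alpha_j$ multiplies $\Phi$ by $\alpha_j$. Also, $\Phi$ is additive under disjoint unions with zero kernels between components. Each side of the display is therefore the density vector of a single system.

In both systems, multiply all masses by one small constant and all kernels by another. This preserves the equality. Add a type with zero kernels on each side to bring the total masses to one. Finally, the mean of $w_1$ is the density of the one-edge tree of colour 2. This coordinate is nonnegative and cannot vanish on an entire basis, so the mean is positive. ∎

Fix $r$ with $(d+2)\varepsilon r>1$, and take the systems from Lemma S3. Choose $h\asymp n^{-1/(d+2)-\varepsilon}$ with $h^{-2}$ a multiple of three. Put $N=h^{-(d+2)}$ and $\ell=\log n$.

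*Visits and cells.* Let $L$ be a standard Brownian motion started from zero at time $-1$. Let $S_1$ and $S_2$ be uniform on $[0,1/3]$ and $[2/3,1]$, independently of each other and of $(L,Y^{(\infty)})$. There are no further visits.

Divide each window into blocks of length $h^2$. A *cell* is a block together with a cube of side $h$ centred at a point of $2h\mathbb Z^d\cap[-1,1]^d$. Its *core* consists of the $(t,x)$ with $t$ within $h^2/\ell^2$ of the block midpoint and $x$ in the concentric cube of side $h/2$.

Under hypothesis $j\in\{0,1\}$, give the cells independent types drawn from $\mathcal S^j$. Cells in the first window get left types, and cells in the second get right types. The types are drawn once and are shared by all subjects. They define a prior on data-generating laws, as follows.

*Outcomes.* For each block $I$ in the first window, define a variable $F_I$. If $L$ at the block midpoint lies in the cube of a cell of type $\xi$, set $F_I=f_1(\xi)$. Otherwise give $F_I$ the value, depending on $L$ at the block endpoints, that makes its conditional mean given those endpoints zero. Use $f_2$ in the same way in the second window.

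Given the endpoints, the midpoint is Gaussian with covariance $h^2I/4$. It misses all the cubes with probability at least an absolute constant. Hence $|F_I|\le C$.

Take $\delta=c_1h$, with the same small constant $c_1$ under both hypotheses. Let $Y^{(\infty)}\in\{-1,1\}$ have conditional mean
$$\bar y(L)=\tfrac12\operatorname{Im}\prod_I(1+\mathrm i\delta F_I).$$
There are at most $h^{-2}$ factors, so $|\bar y|\le\frac12\exp(Cc_1^2)\le3/4$.

Set $\psi^*=0$ under hypothesis 0 and $\psi^*=\beta\delta/2$ under hypothesis 1. For a subject who starts, let $Y\in\{-1,1\}$ have mean $\bar y(L)+\psi^*$ given the path and the record.

*Decisions.* Everyone waits at the first visit. Suppose that both readings lie in cores, of cells with types $\xi$ and $\xi'$. Then at the second visit the subject waits with probability $w_0(\xi,\xi')$, starts with probability $w_1(\xi,\xi')$, and otherwise leaves. All other subjects leave. Assumptions 1–5 hold, with $k_0=2$.

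Both readings lie in cores with probability of order $\ell^{-4}$. The prior mean of $\Gamma=P(A_2=1)$ is therefore of that order. There are at most $CN$ cells, and changing one type changes $\Gamma$ by at most $C/N$. Its prior variance is thus at most $C/N$. Consequently $\Gamma\ge\kappa_n$ with prior probability tending to one under both hypotheses.

*The regression on two cores.* Fix the types, and condition on two readings lying in cores. Given also all block endpoints, the blocks are independent. Each block without a visit contributes a factor with mean one to the product defining $\bar y$.

Given only the readings, the path at the midpoint of a visited block lies in the cube of the visited cell, except with probability $Ce^{-c\ell^2}$. Therefore, uniformly in the types and readings,
$$E\{Y^{(\infty)}\mid Z_2\}=\tfrac12\operatorname{Im}\big[\{1+\mathrm i\delta f_1(\xi)\}\{1+\mathrm i\delta f_2(\xi')\}\big]+o(1/n)=\tfrac\delta2\,y(\xi,\xi')+o(1/n).$$
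Dropping the remainder changes the law of the whole sample by $o(1)$ in total variation. After it is dropped, the probabilities of leaving, of waiting with $Y=\pm1$, and of starting with $Y=\pm1$ are
$$1-k_1-k_2,\qquad\tfrac12k_1\pm\tfrac\delta4k_3,\qquad\tfrac12k_2\pm\tfrac\delta4k_4.\tag{S7}$$
The kernels are those of $(\mathcal S^0,0)$ or $(\mathcal S^1,\beta)$, according to the hypothesis.

*Indistinguishability.* The readings have the same law under both hypotheses and are independent of the types. Form a bipartite multigraph on the cells, with one edge for each subject whose two readings lie in cores.

A subject joins a given pair of cells with probability at most $C/N^2$. The expected number of cycles of length $2j$, including double edges, is at most $(Cn/N)^{2j}$. The sum of these bounds over $j\ge1$ tends to zero. The expected number of subtrees with $r+1$ edges is at most $Cn(n/N)^r$, which tends to zero by the choice of $r$. With probability tending to one, the graph is thus a forest whose components have at most $r$ edges.

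Given readings that produce such a forest, the probability of the decisions and outcomes is the average over types of a product of factors (S7). Expanding the product expresses it as a polynomial in densities of trees with at most $r$ edges. The coefficients are the same under both hypotheses. By Lemma S3, the two probabilities are equal.

The two mixture laws therefore have total variation distance $o(1)$. This remains true after conditioning each prior on $\Gamma\ge\kappa_n$. Their values of $\psi^*$ differ by $\beta\delta/2$. Every estimator consequently has worst-case risk at least
$$\{1-o(1)\}\beta\delta/4\ge cn^{-1/(d+2)-\varepsilon}.\qquad∎$$

## References

Davie, A. M. (2007). Uniqueness of solutions of stochastic differential equations. *International Mathematics Research Notices*, rnm124.

Erdős, P., Lovász, L. and Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*. Academic Press.

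Geman, D. and Horowitz, J. (1980). Occupation densities. *Annals of Probability* 8, 1–67.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21(62), 1–54.

Lok, J. J. (2008). Statistical modeling of causal effects in continuous time. *Annals of Statistics* 36, 1464–1507.

Lok, J. J. (2017). Mimicking counterfactual outcomes to estimate causal effects. *Annals of Statistics* 45, 461–499.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 3–17. Springer.

Molina, J., Rotnitzky, A., Sued, M. and Robins, J. M. (2017). Multiple robustness in factorized likelihood models. *Biometrika* 104, 561–581.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics: Theory and Methods* 23, 2379–2412.

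Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Rotnitzky, A., Robins, J. M. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Annals of Statistics* 50, 2469–2491.

Taylor, J. M. G., Cumberland, W. G. and Sy, J. P. (1994). A stochastic model for analysis of longitudinal AIDS data. *Journal of the American Statistical Association* 89, 727–736.

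Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time. arXiv:2103.01280.

Yang, S. (2018). Structural nested mean models with irregularly spaced longitudinal observations. arXiv:1810.00042.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, M., Joffe, M. M. and Small, D. S. (2011). Causal inference for continuous-time processes when covariates are observed only at discrete times. *Annals of Statistics* 39, 131–173.
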